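\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Information Freshness with Unreliable Links and Bernoulli Arrivals: The Exact Whittle Index and the Sharp Error of Its Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Whittle's index for minimizing the average Age of Information (AoI) in a broadcast network with Bernoulli arrivals, one-packet buffers and i.i.d.\ link failures. Sun, Jiang, Zhou and Niu bounded the optimal thresholds of the single-client problem from above and obtained an approximate index, with no bound on its error. We supply the matching lower bound on the thresholds. For every arrival probability $\lambda>0$, every success probability $p>0$ and every state, the true index lies between their approximation and $\kappa$ times it, where $\kappa=\left(\frac{5+u}{4+u}\right)^2=1.36525\ldots$ and $u>0$ solves $e^u=5+u$. No smaller constant works. We also find the best factor for each pair $(\lambda,p)$, up to an additive term $p/8$. The proof reduces the Bellman equation to an equation in one variable. This reduction gives a finite algorithm for the exact index, and shows that the index divided by $p$ is symmetric in $\lambda$ and $p$. It also gives a corrected formula whose relative error vanishes, uniformly in all parameters, as the AoI reduction on offer grows large compared with $1/\lambda+1/p$.
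\end{abstract}

\section{Introduction}

Vehicles, sensors and controllers act on status reports, and a report loses value as it gets older. \emph{Age of Information} (AoI) \cite{kaul,survey} measures this loss by the age of the newest report that the receiver holds. When many receivers share a transmitter, their AoI depends on the order in which they are served.

Whittle's index \cite{whittle} is a standard way to choose this order. Closed forms are known for periodic arrivals over unreliable links \cite{kadota}, and for Bernoulli arrivals without buffers, over reliable \cite{hsu} or unreliable \cite{nino23} links. One-packet buffers with Bernoulli arrivals and reliable links are treated in \cite{jiang,sun20}.

This paper concerns the case in which buffers, random arrivals and link failures are all present. The closest work is that of Sun, Jiang, Zhou and Niu \cite{sun19}. Their Theorem~2 bounds the optimal thresholds from above. It yields an approximate index that is at most the true one, provided that the model is indexable. Neither indexability nor an error bound is proved there. Tang \emph{et al.} \cite{tang} later stated an indexability result and a closed-form index for general costs. For linear cost they note that their formula matches that of \cite{sun19}, and Section~\ref{sec:ex} shows that it is not exact when $\lambda,p<1$.

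Our main result, Theorem~\ref{th:main}, makes the bounds of \cite{sun19} two-sided and determines the worst-case error of the approximate index. The ratio of the true index to the approximate one is always in $[1,\kappa)$, where $\kappa=1.36525\ldots$ is best possible. The result holds in every state with an undelivered packet and for all $0<\lambda,p\le1$. Theorem~\ref{th:corr} gives a corrected formula with an error bound whose constants are absolute, and Theorem~\ref{th:alg} computes the index exactly. All three rest on the one-variable equation of Theorem~\ref{th:red}, which also gives the indexability that we need.

\section{System Model and Problem Formulation}

We use the model of \cite{sun19}. A base station (BS) serves $N$ clients in slotted time and makes at most one transmission per slot. At the end of each slot a packet for client $i$ arrives with probability $\lambda_i\in(0,1]$ and replaces any packet stored for that client. In each slot the link to client $i$ is on with probability $p_i\in(0,1]$, and a transmission succeeds exactly when the link is on. All these events are independent. The BS learns the outcome of a transmission but does not see the link beforehand.

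Let $a_i(t)\ge1$ be the age of the newest packet for client $i$, and let $A_i(t)$ be the client's AoI. Then $a_i(t+1)=1$ after an arrival, and $a_i(t+1)=a_i(t)+1$ otherwise. Likewise $A_i(t+1)=a_i(t)+1$ after a delivery, and $A_i(t+1)=A_i(t)+1$ otherwise. A delivery thus lowers the AoI by $d_i=A_i-a_i\ge0$. The goal is to minimize the long-run average of $\sum_i\E A_i(t)$.

From now on we consider one client and omit $i$. We write $t^+=\max(t,0)$, $t^-=\max(-t,0)$ and
\[
q=1-p,\qquad r=(1-\lambda)(1-p),\qquad
\Delta=\frac1\lambda+\frac1p-1=\frac{1-r}{\lambda p}.
\]
We also put $F_0=0$ and $F_y=1-r^y$ for $y\ge1$. A sum over $y<a$ runs over $y=1,\dots,a-1$.

\section{Scheduling Algorithm Design}

We first recall the index and its known approximation. We then solve the single-client problem and compare the two.

\subsection{Whittle's Index}

The decoupled model has state $(a,d)$. Its cost in a slot is the AoI after the action, plus a charge $W\ge0$ if the BS transmits. Up to a constant, this is the same as a subsidy $W$ for idling. The average-cost Bellman equation is
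\begin{equation}\label{eq:bell}
h(a,d)+J=\min\{\mu_0(a,d),\mu_1(a,d)\},
\end{equation}
where idling and transmitting have the values
\begin{align*}
\mu_0(a,d)&=a+d+\lambda h(1,a+d)+(1-\lambda)h(a+1,d),\\
\mu_1(a,d)&=W+q\mu_0(a,d)+p\mu_0(a,0).
\end{align*}
We consider solutions $h$ that are nondecreasing in $d$ and have at most polynomial growth. Lemma~\ref{lm:bell} shows that there is exactly one, up to an additive constant. The model is \emph{indexable} if the set of states with $\mu_0\le\mu_1$ increases to the whole state space as $W$ increases. \emph{Whittle's index} $I(a,d)$ is then the least $W\ge 0$ at which $(a,d)$ is in this set. The index policy serves a client of largest index. For $W>0$, the threshold $D_a(W)$ is the least $d$ with $I(a,d)\ge W$.

Put
\[
\psi(t)=\frac{t^2}{2}+\Big(\Delta-\frac12\Big)t,\qquad
x=x(a,d)=\frac{\Delta d+a(a-1)/2}{\Delta+a-1}.
\]
The approximate index of \cite{sun19} is
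\[
\hat I(a,d)=\begin{cases}p\,\psi(x),&x\ge a,\\ p\Delta d,&x<a.\end{cases}
\]
It is continuous and increasing in real $d\ge0$. Its inverse is the threshold bound of \cite[Theorem~2]{sun19}, with the bound on $D_1$ substituted. Explicitly, if $t>0$ solves $\psi(t)=W/p$, the inverse is
\[
D'_a(W)=\begin{cases}t+(a-1)(t-a/2)/\Delta,&a\le t,\\ W/(p\Delta),&a>t.\end{cases}
\]

\subsection{Decoupled Model}

Call a slot \emph{fresh} if $a=1$ in it, and \emph{good} if the link is on. Among the slots $1,2,\dots$, let $T$ be the first good slot at or after the first fresh slot. Let $Y$ be the value of $a$ in slot $T$, and let $X=T-Y$. If the AoI after the action in slot $0$ is $y$ and nothing is delivered in between, the state in slot $T$ is $(Y,y+X)$.

The variable $T+1$ is a sum of independent geometric variables with means $1/\lambda$ and $1/p$, so $\E T=\Delta$. The event $\{X=j,Y=k\}$ says that $T>j$, that slots $j+1,\dots,j+k$ contain no fresh slot except the first, and that they contain no good slot except the last, with the first fresh and the last good. Its probability is $\Pr\{T>j\}\lambda p\,r^{k-1}$. Hence $X$ and $Y$ are independent, with
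\begin{equation}\label{eq:law}
\Pr\{X=j\}=\frac{\Pr\{T>j\}}{\Delta}\quad(j\ge0),\qquad \Pr\{Y\le k\}=F_k .
\end{equation}

For $c\ge0$, consider the following equation for a sequence $B(1),B(2),\dots$:
\begin{equation}\label{eq:B}
B(y)=\E\big[g(Y,y+X)^+\big],\qquad\text{where}\quad g(a,d)=c-\Delta d-B(a)+B(a+d).
\end{equation}

\begin{theorem}\label{th:red}
Let $0<\lambda,p\le1$. For each $c\ge0$, equation \eqref{eq:B} has exactly one nonincreasing solution $B_c$. It is convex and vanishes for $y\ge c/\Delta$. Let $g_c$ be the corresponding function $g$. At the charge $W=pc$, the difference $\mu_1(a,d)-\mu_0(a,d)$ has the sign of $g_c(a,d)$.

For each state, $c\mapsto g_c(a,d)$ is continuous and strictly increasing, and has a zero. Hence the model is indexable and $I(a,d)/p$ is this zero. Moreover, $I(a,d)/p$ is unchanged when $\lambda$ and $p$ are exchanged.
\end{theorem}

The proof is in Appendix~\ref{app:red}. It develops two observations of \cite[Lemmas 2 and 3]{sun19}: on idle states $h$ depends only on $a+d$, and at a threshold it exceeds $h(a,0)$ by $W/p$. The symmetry is reminiscent of the interchangeability of queues in series \cite{weber}.

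\subsection{Error of the Approximate Index}

Define
\[
\theta_a=\frac{\Delta+\sum_{y<a}F_y}{\Delta+a-1},\qquad \theta=\min_{a\ge1}\theta_a,\qquad
\kappa=\Big(\frac{5+u_*}{4+u_*}\Big)^2=1.36525\ldots,
\]
where $u_*=1.9368\ldots$ is the positive root of $e^u=5+u$. The minimum exists because $\theta_a\le1$ and $\theta_a\to1$. Both indices vanish when $d=0$, so we take $d\ge1$.

\begin{theorem}\label{th:main}
Let $0<\lambda,p\le1$ and $a,d\ge1$.
\begin{enumerate}
\item[(i)] We have
\[
\hat I(a,d)\le I(a,d)\le\theta^{-2}\hat I(a,d)+\frac p8 ,
\]
and $I(a,d)=\hat I(a,d)$ if $d\le a$. For no pair $(\lambda,p)$ can $\theta^{-2}$ be replaced by a smaller number.
\item[(ii)] We have $I(a,d)<\kappa\,\hat I(a,d)$. The supremum of $I/\hat I$ over all $\lambda,p,a,d$ equals $\kappa$.
\item[(iii)] For every $W>0$,
\[
\lceil D'_a(W/\kappa)\rceil\le D_a(W)\le\lceil D'_a(W)\rceil .
\]
No constant smaller than $\kappa$ makes this true for all $\lambda,p,a,W$.
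\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. As a consequence, in any network and any slot, the client chosen by the approximate index policy has a true index at least $1/\kappa>0.732$ times the largest one.

The error comes from the weights $F_y$, which $\hat I$ replaces by $1$. To restore them, define
\begin{equation}\label{eq:z}
z=z(a,d)=\min_{1\le b\le a}\frac{\Delta d+\sum_{y<b}yF_y}{\Delta+\sum_{y<b}F_y}.
\end{equation}

\begin{theorem}\label{th:corr}
For all $0<\lambda,p\le1$ and $a,d\ge1$,
\[
\Big|\sqrt{2I(a,d)/p}-z\Big|\le5\Delta^{2/3}z^{1/3}+10\Delta .
\]
In particular, for $d\ge\Delta$ we have $I(a,d)=\frac p2z^2\big(1+O((\Delta/d)^{1/3})\big)$ with an absolute implied constant. For fixed $\lambda,p,a$, the ratio $I(a,d)/\hat I(a,d)$ tends to $\theta_a^{-2}$ as $d\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:corr}.

\subsection{Exact Index}

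We apply the adaptive-greedy method with rank-one updates \cite{nino20,gast} to \eqref{eq:B}. Fix an integer $K\ge2$ and let $\mathcal S=\{1,\dots,K\}\times\{1,\dots,K-1\}$. For $\mathcal P\subseteq\mathcal S$, consider
\begin{equation}\label{eq:lin}
B(y)=\E\big[\one\{(\min(Y,K),y+X)\in\mathcal P\}\,g(Y,y+X)\big].
\end{equation}
This forces $B(y)=0$ for $y\ge K$, so it is a linear system in $K-1$ unknowns. By Lemma~\ref{lm:lin} in Appendix~\ref{app:red} it is nonsingular. Its solution defines functions $g^{\mathcal P}_c(a,d)$ that are affine in $c$. Start with $\mathcal P=\varnothing$ and repeat the following two steps while $\mathcal P\ne\mathcal S$.
\begin{enumerate}
\item For each $s\in\mathcal S\setminus\mathcal P$, find the zero of $c\mapsto g_c^{\mathcal P}(s)$. Let $c'$ be the least of these zeros. Stop if $c'>\Delta K$.
\item Assign the index $pc'$ to every $s$ whose zero is $c'$, and add these states to $\mathcal P$.
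\end{enumerate}

\begin{theorem}\label{th:alg}
For all $0<\lambda,p\le1$, this procedure returns the exact index of every $s\in\mathcal S$ with $I(s)\le p\Delta K$, in $O(K^4)$ arithmetic operations. A given state with $d>a$ is covered by $K=\lceil\kappa\hat I(a,d)/(p\Delta)\rceil$.
\end{theorem}

\begin{IEEEproof}
Suppose that $\mathcal P=\{s\in\mathcal S:I(s)\le pc_0\}$ with $c_0\le\Delta K$. This holds initially with $c_0=0$. Let $c_1$ be the minimum of $\Delta K$ and the values $I(s)/p$ for $s\in\mathcal S\setminus\mathcal P$.

At $c=c_1$ we have $g_c\ge0$ on $\mathcal P$, and $g_c\le0$ on $\mathcal S\setminus\mathcal P$ and for $d\ge K$. Also $g_c(a,d)=g_c(K,d)$ for $a\ge K$. So $B_{c_1}$ solves \eqref{eq:lin}. For $s\in\mathcal S\setminus\mathcal P$ it follows that $g^{\mathcal P}_{c_1}(s)=g_{c_1}(s)\le0$, with equality exactly when $I(s)=pc_1$.

The indicator of $\mathcal P$ is nonincreasing in $d$. The derivative in $c$ of the solution of \eqref{eq:lin} is therefore the sequence $\delta$ of Lemma~\ref{lm:lin} with $\gamma=1$. Hence $g_c^{\mathcal P}(a,d)$ has slope $1-\delta(a)+\delta(a+d)>0$. The procedure thus selects exactly the states of next smallest index, or stops if that index exceeds $p\Delta K$.

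Adding a state changes the matrix of \eqref{eq:lin} by rank one, so the Sherman--Morrison formula updates its inverse in $O(K^2)$ operations. Step 1 also costs $O(K^2)$, and there are fewer than $K^2$ states. The last claim follows from Theorem~\ref{th:main}(ii) and $\hat I\ge p\Delta d$.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:ex}

The values in this section come from the formulas above, not from simulation. The best factor in Theorem~\ref{th:main}(i) is as follows for four parameter pairs.
\begin{center}
\begin{tabular}{c|cccc}
$(\lambda,p)$&$(0.2,0.9)$&$(0.5,0.5)$&$(0.2,0.1)$&$(0.1,0.1)$\\\hline
least minimizing $a$&2&2&7&10\\
$\theta^{-2}$&1.027&1.138&1.264&1.319
\end{tabular}
\end{center}
The first and third pairs occur in the experiments of \cite{sun19}.

The approximation already fails in the state $(1,2)$. Put $\beta=r/(\Delta-r-r^2)$ and $c=2\Delta+1+2\beta$. Inequality \eqref{eq:coth} below gives $\Delta-1\ge2r$, so $\beta\le r$ and $c\le3\Delta$. Take $B=(1+2\beta,\beta,0,0,\dots)$. Then
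\[
g(1,2)=0,\qquad \E g(Y,2)^+=\Delta\beta,\qquad \E g(Y,1)^+=\Delta+\Delta\beta+(1-r)\beta .
\]
Since $\Pr\{X=0\}=1/\Delta$ and $\Pr\{X=1\}=(1-\lambda p)/\Delta$, this $B$ solves \eqref{eq:B}. Therefore
\[
I(1,2)=p\Big(2\Delta+1+\frac{2r}{\Delta-r-r^2}\Big).
\]
The formulas of \cite{sun19,tang} give $p(2\Delta+1)$, which is too small whenever $\lambda,p<1$.

The term $p/8$ in Theorem~\ref{th:main}(i) is needed. For $p=1$, $\lambda=1/3$ and $(a,d)=(2,3)$, we have $\theta=1$ and $x=5/2$. The lower bound \eqref{eq:low} below then meets the upper bound, and $I=19/2=\hat I+1/8$.

\section{Conclusions}

With Bernoulli arrivals, one-packet buffers and i.i.d.\ link failures, the true index exceeds the approximate index of \cite{sun19} by less than $36.53\%$, and the constant $\kappa$ behind this figure is sharp. It is approached when $\lambda=p\to0$, the stored packet has age about $0.97/p$, and $d\to\infty$. Formula \eqref{eq:z} removes the error for large $d/\Delta$, and a finite algorithm gives the exact value. These results concern the index and the thresholds. We have not bounded the network AoI of either index policy.

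\appendices

\section{Proof for Theorem \ref{th:red}}\label{app:red}

\begin{lemma}\label{lm:lin}
Let $\omega(a,d)\in[0,1]$ vanish for $d\ge K$, and let $\gamma$ be real. The equation
\[
\delta(y)=\E\big[\omega(Y,y+X)\,(\gamma-\delta(Y)+\delta(y+T))\big],\qquad y\ge1,
\]
has exactly one solution. If $\gamma>0$ and $\omega$ is nonincreasing in $d$, then $\delta$ is nonincreasing and $0\le\delta<\gamma$.
\end{lemma}

\begin{IEEEproof}
Any solution vanishes for $y\ge K$, so this is a finite square system. For $\gamma=0$ it reads
\[
\delta(y)+\E\delta(Y)=\E[\omega\,\delta(y+T)+(1-\omega)\delta(Y)].
\]
The right side is an average of values of $\delta$. Evaluating at a maximizer and at a minimizer gives $\E\delta(Y)=0$. The event $\{X=0,Y=1\}$ has positive probability. So if $y$ is a maximizer, then $y+1$ is one when $\omega(1,y)=1$, and $1$ is one when $\omega(1,y)<1$. Since $\omega(1,y)=0$ for $y\ge K$, the point $1$ is a maximizer. It is likewise a minimizer, so $\delta=0$. The system is thus nonsingular.

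Under the further assumptions, consider the nonincreasing sequences that take values in $[0,\gamma]$ and vanish for $y\ge K$. For such a sequence, both factors in the expectation are nonnegative and nonincreasing in $y$, and their product is at most $\gamma$. By Brouwer's theorem the solution lies in this set. If $\delta(y)=\gamma$, the product equals $\gamma$ on $\{X=0,Y=1\}$, so $\delta(y+1)=\delta(1)=\gamma$. Repeating this contradicts $\delta(K)=0$.
\end{IEEEproof}

\emph{Existence.} The nonincreasing convex sequences with $0\le B(y)\le(c-\Delta y)^+$ form a compact convex set of finite dimension. For $B$ in this set, $g(a,\cdot)$ is decreasing, convex and at most $c-\Delta d$. So the right side of \eqref{eq:B} maps the set continuously into itself, and Brouwer's theorem gives a solution. By convexity, $g(a,d)$ is nondecreasing in $a$.

\emph{Uniqueness and monotonicity.} Let $B,B'$ be nonincreasing solutions for $c\le c'$. Put $\delta=B'-B$ and $\gamma=c'-c$. Then $(g')^+-g^+=\omega\,(g'-g)$, where
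\[
\omega=\int_0^1\one\{(1-t)g+tg'>0\}\,dt,\qquad g'(a,d)-g(a,d)=\gamma-\delta(a)+\delta(a+d).
\]
The function $\omega$ is nonincreasing in $d$ and vanishes for $d\ge c'/\Delta$. By Lemma~\ref{lm:lin}, $\delta=0$ if $\gamma=0$, and $0<g'-g\le\gamma$ if $\gamma>0$.

Now fix $c$, write $B=B_c$ and $g=g_c$, and put
\[
H(y)=\Delta y-B(y),\qquad m(y)=H(y+1)-H(y),\qquad J=\Delta+\frac{c-\E B(Y)}{\Delta}.
\]
Then $m$ is nonincreasing, $m\ge\Delta$, and
\begin{equation}\label{eq:gm}
g(a,d)=c+H(a)-H(a+d)=c-\sum_{y=a}^{a+d-1}m(y).
\end{equation}
Since $\E X+\E Y=\Delta$, equation \eqref{eq:B} becomes
\begin{equation}\label{eq:H}
H(y)=\Delta(y-J+\E X)+\E\min\{H(y+T),\,c+H(Y)\}.
\end{equation}
By \eqref{eq:law}, the first term on the right equals $\E\sum_{i=0}^{T-1}(y+i-J)$.

\begin{lemma}\label{lm:bell}
For $W=pc$, equation \eqref{eq:bell} has a solution $(h,J)$ with $h$ nondecreasing in $d$ and of at most polynomial growth. It is unique up to adding a constant to $h$, and $J$ is the optimal average cost. The difference $\mu_1-\mu_0$ has the sign of $g$, and
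\begin{equation}\label{eq:m}
m(y)=J-y+\E[g(Y,y)^-]/\Delta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $V(a,d)=\min\{H(a+d),c+H(a)\}=H(a+d)-g(a,d)^-$. Start from $(a,d)$ in slot $0$ and deliver nothing. Let $\tau\ge1$ be the first good slot and $s_\tau$ the state in it. Define
\[
Q(a,d)=\E\Big[\sum_{i=0}^{\tau-1}(a+d+i-J)+V(s_\tau)\Big],\qquad h=pV+qQ .
\]
Conditioning on slot $1$ gives $Q=\mu_0-J$.

Compare $Q(a,d)$ with \eqref{eq:H} at $y=a+d$. If one of the slots $1,\dots,\tau$ is fresh, then $T=\tau$ and the two integrands agree. The event that $\tau=j$ and none of these slots is fresh has probability $w_j=pq^{j-1}(1-\lambda)^j$. On this event, the part of \eqref{eq:H} from slot $j$ onward has conditional mean $H(y+j)$, whereas $Q$ has $V(a+j,d)$. Hence
\[
Q(a,d)=H(a+d)-\sum_{j\ge1}w_j\,g(a+j,d)^- .
\]
In particular $Q(a,0)=H(a)$, and
\[
\mu_1(a,d)-\mu_0(a,d)=p\Big[g(a,d)+\sum_{j\ge1}w_j\,g(a+j,d)^-\Big].
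\]
We have $g(a+j,d)^-\le g(a,d)^-$ and $\sum_jw_j=p(1-\lambda)/(1-r)<1$. So this difference has the sign of $g(a,d)$. It follows that $\min\{Q(a,d),c+H(a)\}=V(a,d)$. Thus $\min\{\mu_0,\mu_1\}-J=qQ+pV=h$, which is \eqref{eq:bell}.

We also obtain $h(a,d)=H(a+d)-p\sum_{j\ge0}r^jg(a+j,d)^-$. Substituting this into $H(y)=\mu_0(y,0)-J$ gives \eqref{eq:m}.

By its definition, $h$ is nondecreasing in $d$, bounded below and $O(a+d)$. Summing \eqref{eq:bell} along a trajectory shows that a minimizing policy has average cost at most $J$. Any policy of finite average cost has $\liminf_t\E A(t)/t=0$, so the same sum shows that its cost is at least $J$.

For uniqueness, let $(h',J')$ be another such solution. Its minimizing policy transmits whenever $pd>W$. Under this policy, any run of $\lceil c\rceil+3$ slots that are both fresh and good contains a visit to $(1,1)$. The time $S\ge1$ of the next visit therefore has a geometric tail. Optional stopping gives
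\[
(h-h')(s)+(J-J')\,\E_sS\le(h-h')(1,1)
\]
for every state $s$. The same holds with the two solutions exchanged. Taking $s=(1,1)$ gives $J=J'$, and then $h-h'$ is constant.
\end{IEEEproof}

To finish, note that $g_c(a,0)=c$ and $g_0(a,d)=-\Delta d$. For $d\ge1$, Lemma~\ref{lm:up} below shows that $g_c(a,d)>0$ for large $c$, and its proof does not use the existence of a zero. So the zero exists. Finally, $\Delta$, $r$ and the law of $T$ are symmetric in $\lambda$ and $p$. By \eqref{eq:law}, so is equation \eqref{eq:B}. \hfill$\square$

\section{Proof for Theorem \ref{th:main}}\label{app:main}

We keep the notation above. For $t\ge0$ let $\sigma(t)=\sum_{y\ge1}(t-y)^+$. If $t$ has fractional part $v$, then $\sigma(t)=t(t-1)/2+v(1-v)/2$. Hence
\begin{equation}\label{eq:sig}
t(t-1)/2\le\sigma(t)\le t(t-1)/2+1/8 .
\end{equation}
Let $\ell$ be the largest $d\ge0$ with $g(1,d)\ge0$. By \eqref{eq:m},
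\begin{equation}\label{eq:mlow}
m(y)=J-y\quad(y\le\ell),\qquad m(y)\ge\Delta+(J-\Delta-y)^+\quad(y\ge1).
\end{equation}

\begin{lemma}\label{lm:shape}
There are $\xi\in[\ell,\ell+1]$ and $M\ge\Delta$ such that
\[
J=M+\xi,\qquad c=M\xi+\sigma(\xi),\qquad m(y)\le M+(\xi-y)^+\quad(y\ge1).
\]
\end{lemma}

\begin{IEEEproof}
Put $M_0=m(\ell+1)$ and $\gamma=-g(1,\ell+1)\in(0,M_0]$. Let $n$ be the largest $a$ with $g(a,\ell+1)<0$, allowing $n=\infty$ with $F_\infty=1$. Then $g(a,d)<0$ whenever $a\le n$ and $d\ge\ell+1$. So \eqref{eq:B} and \eqref{eq:gm} give
\[
M_0-\Delta=B(\ell+1)-B(\ell+2)\le\E[m(\ell+1+T);Y>n]\le(1-F_n)M_0 .
\]
Thus $F_n\le\Delta/M_0$, and $\E g(Y,\ell+1)^-\le F_n\gamma\le\Delta\gamma/M_0$. By \eqref{eq:m}, the number $s=J-\ell-M_0$ lies in $[1-\gamma/M_0,1]$.

As $v$ goes from $0$ to $s$, the product $v(J-\ell-v)$ goes from $0$ to $sM_0\ge M_0-\gamma$. Choose $v\in[0,s]$ at which it equals $M_0-\gamma$. Put $\xi=\ell+v$ and $M=J-\xi\ge M_0$. Then
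\begin{equation}\label{eq:c}
c=\sum_{y=1}^{\ell}(J-y)+M_0-\gamma=\sum_{y=1}^{\ell}(J-y)+vM=M\xi+\sigma(\xi).
\end{equation}
The bound on $m(y)$ is an equality for $y\le\ell$. For $y>\ell$ it follows from $m(y)\le M_0$.
\end{IEEEproof}

The next lemma compares the optimal policy with a rule that delivers in slot $T$ with probability $\varphi(Y)$, whatever the AoI.

\begin{lemma}\label{lm:test}
Let $\varphi$ take values in $[0,1]$, with $f=\E\varphi(Y)>0$ and $\nu=\E[\varphi(Y)(Y-1)]$. If $g(a,d)\le0$, then
\[
\E\big[\varphi(Y)(H(a)-H(Y))\big]\le\Delta\Big(a+d-1-J+\frac{\Delta-\nu}{f}\Big).
\]
\end{lemma}

\begin{IEEEproof}
Define an affine function $L$ by
\[
fL(y)=\Delta\big(y-1-J+(\Delta-\nu)/f\big)+\E[\varphi(Y)(c+H(Y))].
\]
Independence of $X$ and $Y$ gives $\E[(1-\varphi(Y))T]=\Delta-f\E X-\nu-f$. Hence
\[
L(y)=\Delta(y-J+\E X)+\E\big[(1-\varphi(Y))L(y+T)+\varphi(Y)(c+H(Y))\big].
\]
Comparing with \eqref{eq:H}, we get $\sup(H-L)\le(1-f)\sup(H-L)$. The supremum is finite, because $H(y)\le\Delta y$ and $L$ has slope $\Delta/f\ge\Delta$. So $H\le L$. The claim is a rearrangement of $f(c+H(a))\le fH(a+d)\le fL(a+d)$.
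\end{IEEEproof}

\begin{lemma}\label{lm:up}
If $c\ge\Delta$, $d\ge1$ and $g(a,d)\le0$, then $c\le\theta^{-2}\psi(x)+1/8$.
\end{lemma}

\begin{IEEEproof}
Let $b$ be the least minimizer of $\theta_a$. Each $\theta_{a+1}$ is an average of $\theta_a$ and $F_a$ with positive weights, so $F_{b-1}\le\theta\le F_b$. Take $\varphi=1$ below $b$ and $\varphi=0$ above $b$, and choose $\varphi(b)$ so that $f=\theta$. Then
\[
\theta(b-1)-\nu=\E[\varphi(Y)(b-Y)]=\sum_{y<b}F_y=\theta(\Delta+b-1)-\Delta .
\]
So $\nu=\Delta(1-\theta)$ and $(\Delta-\nu)/f=\Delta$.

Since $B_\Delta=0$, we have $g_\Delta(1,1)=0$. Hence $\ell\ge1$ and $m(1)=J-1$. This and \eqref{eq:mlow} give
\[
H(Y)-H(1)\le(Y-1)(J-1),\qquad H(a)-H(1)\ge(a-1)J-a(a-1)/2 .
\]
Insert these bounds in Lemma~\ref{lm:test}, and substitute $\Delta d=(\Delta+a-1)x-a(a-1)/2$. The result is
\[
\theta J(\Delta+a-1)+(1-\theta)\Big(\Delta+\frac{a(a-1)}2\Big)\le(x+\Delta)(\Delta+a-1).
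\]
As $a(a-1)/2\ge a-1$, we obtain $\theta J+1-\theta\le x+\Delta$. In particular,
\begin{equation}\label{eq:J}
\theta(J-\tfrac12)\le x+\Delta-\tfrac12 .
\end{equation}
By Lemma~\ref{lm:shape} and \eqref{eq:sig},
\begin{equation}\label{eq:cJ}
c-\tfrac18\le\tfrac12\xi^2+(M-\tfrac12)\xi=\tfrac12\big[(J-\tfrac12)^2-(M-\tfrac12)^2\big].
\end{equation}

If $\theta(M-\frac12)\ge\Delta-\frac12$, then \eqref{eq:J} and the last expression in \eqref{eq:cJ} give $\theta^2(c-\frac18)\le\psi(x)$.

Otherwise $\theta(M-\frac12)<\Delta-\frac12$, and so $\theta M\le\Delta\le M$. From $g(a,d)\le0$, \eqref{eq:gm} and Lemma~\ref{lm:shape},
\[
M\xi+\sigma(\xi)=c\le Md+\sum_{y\ge a}(\xi-y)^+ .
\]
Therefore $(M+a-1)\xi\le Md+a(a-1)/2$, which implies $\theta\xi\le x$. The middle expression in \eqref{eq:cJ} now gives $\theta^2(c-\frac18)\le\psi(x)$.
\end{IEEEproof}

\emph{Lower bound in (i).} Take $c=I(a,d)/p$, so that $g(a,d)=0$. Then $c\ge\Delta d$, which settles the case $x<a$. If $d\le a$, then $B_{\Delta d}$ vanishes at $a$ and $a+d$, so $I=p\Delta d=\hat I$.

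Now let $x\ge a$. Then $\Delta x+\sum_{y<a}(x-y)^+=\Delta d$, and so $x\le d$. The function $t\mapsto(J-t)t+\sigma(t)$ has right derivative $J-2t+\lfloor t\rfloor\ge0$ on $[\xi,J-\Delta]$. By Lemma~\ref{lm:shape}, $c\le\Delta(J-\Delta)+\sigma(J-\Delta)$. Hence $c=\Delta t+\sigma(t)$ for some $t\in[0,J-\Delta]$.

Suppose that $t<x$. Then $t<d$, so \eqref{eq:gm} and \eqref{eq:mlow} give $c\ge\Delta d+\sum_{y\ge a}(t-y)^+$. This says that $\Delta t+\sum_{y<a}(t-y)^+\ge\Delta d$, which contradicts $t<x$. Thus
\begin{equation}\label{eq:low}
I(a,d)/p\ge\Delta x+\sigma(x)\ge\psi(x)\qquad(x\ge a).
\end{equation}

\emph{Upper bound in (i).} For $x\ge a$, apply Lemma~\ref{lm:up} at $c=I(a,d)/p$. For $x<a$ we use the identity
\begin{equation}\label{eq:id}
\psi(x)-\Delta d=(x-a)(x-a+1)/2 .
\end{equation}
The condition $x(a,d)\ge a$ is equivalent to $\Delta d\ge\Delta a+a(a-1)/2$. Let $a_1\ge2$ be the least value of $a$ for which it fails. Then $a_1-1\le x(a_1,d)<a_1$, so $\psi(x(a_1,d))\le\Delta d$ by \eqref{eq:id}. Since $g$ is nondecreasing in $a$, Lemma~\ref{lm:up} gives, for all $a\ge a_1$,
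\[
I(a,d)\le I(a_1,d)\le\theta^{-2}p\Delta d+p/8 .
\]
The factor $\theta^{-2}$ is optimal by the limit in Theorem~\ref{th:corr}, taken at a minimizer of $\theta_a$. The proof of that theorem uses only the lemmas above.

\emph{Part (ii).} For $d=1$ we have $I=\hat I$. For $d\ge2$, \eqref{eq:id} gives $\hat I\ge p\Delta d\ge2p\Delta$, so
\[
I/\hat I\le\theta^{-2}+1/(16\Delta).
\]
From $\lambda+p\ge2\sqrt{\lambda p}$ we get $\lambda p\le(1-\sqrt r)^2$. Hence
\begin{equation}\label{eq:coth}
\Delta\ge\frac{1+\sqrt r}{1-\sqrt r},\qquad\text{and so}\qquad\sqrt r\le1-\frac1\Delta .
\end{equation}
If $r=0$, then $\theta=1$ and the ratio is at most $17/16<\kappa$. Otherwise write $r=e^{-\varepsilon}$. Then $\Delta\ge\coth(\varepsilon/4)\ge4/\varepsilon$, and $r/(1-r)=\sqrt r/(2\sinh(\varepsilon/2))\le\sqrt r/\varepsilon$. With $u=\varepsilon(a-1)$,
\[
1-\theta_a=\frac{r}{1-r}\cdot\frac{1-r^{a-1}}{\Delta+a-1}\le\sqrt r\;\frac{1-e^{-u}}{4+u}.
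\]
The last fraction is largest at $u=u_*$, where it equals $\eta=1/(5+u_*)$. Note that $(1-\eta)^{-2}=\kappa$. Convexity of $t\mapsto(1-t\eta)^{-2}$ on $[0,1]$ gives
\[
\theta^{-2}\le1+(\kappa-1)\sqrt r\le\kappa-(\kappa-1)/\Delta .
\]
Since $\kappa-1>1/16$, we conclude that $I/\hat I<\kappa$.

For sharpness, let $\lambda=p\to0$ and $a-1=\lfloor u_*/(2p)\rfloor$. Then $1-\theta_a\to\eta$. So the limit $\theta_a^{-2}$ in Theorem~\ref{th:corr} tends to $\kappa$.

\emph{Part (iii).} We have $\hat I(a,d)\ge W$ exactly when $d\ge D'_a(W)$. So the bounds follow from $\hat I\le I\le\kappa\hat I$. If $0<\kappa'<\kappa$, choose parameters and a state with $I>\kappa'\hat I$, and put $W=I(a,d)$. Then $D_a(W)\le d<D'_a(W/\kappa')$. \hfill$\square$

\section{Proof for Theorem \ref{th:corr}}\label{app:corr}

Take $c=I(a,d)/p$ and let
\[
G(t)=\Delta t+\sum_{y<a}(t-y)^+F_y .
\]
This is the maximum over $b\le a$ of the affine functions $\Delta t+\sum_{y<b}(t-y)F_y$. So $G(z)=\Delta d$, and $G$ has slope at least $\Delta$. Put $R=\Delta^{2/3}J^{1/3}$, so that $\Delta\le R\le J$. We show that both $z$ and $\sqrt{2c}$ lie in $[J-5R,J]$. We use $m\le J$ from Lemma~\ref{lm:shape}, together with
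\[
\E(H(a)-H(Y))^+=\sum_{y<a}m(y)F_y,\qquad\sum_{y\ge1}r^y=\E Y-1\le\Delta-1 .
\]

\emph{Upper bound on $z$.} Suppose first that $a\le\ell+1$. Subtract $H(a+d)=c+H(a)$ from \eqref{eq:H} at $y=a+d$. Since $H$ is increasing, this gives
\[
0\ge\Delta(d-J)-\sum_{y<a}m(y)F_y=\Delta d-G(J).
\]
If instead $a>\ell+1$, then by \eqref{eq:c},
\[
G(J)\ge\Delta J+\sum_{y=1}^{\ell}(J-y)-(\Delta-1)J\ge c\ge\Delta d .
\]
In both cases $z\le J$.

\emph{Lower bound on $z$.} Apply Lemma~\ref{lm:test} with $\varphi(y)=\one\{y\le n\}$, where $n\ge a$. Put $Z=J-\Delta$. By \eqref{eq:mlow}, the left side is at least
\[
\sum_{y<a}m(y)F_y-J(n-a)F_n\ \ge\ \Delta(a-1)-\Delta^2+G(Z)-\Delta Z-J(n-a)F_n .
\]
The right side is at most $\Delta(a-1)+\Delta d-\Delta Z-\Delta^2+\Delta^2/F_n$. Therefore $G(Z)\le G(z)+\Delta^2/F_n+J(n-a)F_n$, and
\[
Z-z\le\frac{\Delta}{F_n}+\frac{J(n-a)F_n}{\Delta}.
\]
Let $\rho=\frac12(\Delta/J)^{1/3}\le\frac12$, and take the least $n\ge a$ with $F_n\ge\rho$. If $n>a$, then $F_{n-1}<\rho$, so $F_n\le2F_{n-1}\le2\rho$. In that case also
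\[
\rho>F_{n-1}\ge(n-1)(1-r)r^{n-1}\ge\frac{n-1}{2\Delta}.
\]
So in all cases $Z-z\le\Delta/\rho+4J\rho^2=3R$. Hence $J\le z+4R$.

\emph{Bounds on $c$.} The last argument used only $g(a,d)\le0$. It therefore applies, at the same $c$, to the state $(1,\ell+1)$, for which $z(1,\ell+1)=\ell+1$. This gives $\xi\ge\ell\ge J-5R$. By Lemma~\ref{lm:shape}, \eqref{eq:sig} and \eqref{eq:cJ}, we have $\xi^2\le2c\le J^2$.

We have shown that $|\sqrt{2c}-z|\le5R$. The inequality $J\le z+4\Delta^{2/3}J^{1/3}$ implies $J^{1/3}\le z^{1/3}+2\Delta^{1/3}$, which proves the stated bound.

Next, $\Delta d=G(z)\le\Delta z+z^2/2$. For $d\ge\Delta$ this gives $z/\Delta\ge\frac12\sqrt{d/\Delta}$, and the uniform estimate follows. Finally, fix $\lambda,p,a$ and let $d\to\infty$. Then $z/x\to1/\theta_a$, $I\sim pz^2/2$ and $\hat I\sim px^2/2$. So $I/\hat I\to\theta_a^{-2}$. \hfill$\square$

\begin{thebibliography}{99}
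\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{survey} R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus, ``Age of information: An introduction and survey,'' arXiv:2007.08564.
\bibitem{whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol. 25A, pp. 287--298, 1988.
\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, no. 6, pp. 2637--2650, 2018.
\bibitem{hsu} Y.-P. Hsu, ``Age of information: Whittle index for scheduling stochastic arrivals,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{nino23} J. Ni\~no-Mora, ``Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis,'' \emph{Mathematics}, vol. 11, 4394, 2023; arXiv:2601.13130.
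\bibitem{jiang} Z. Jiang, B. Krishnamachari, S. Zhou, and Z. Niu, ``Can decentralized status update achieve universally near-optimal age-of-information in wireless multiaccess channels?'' in \emph{Proc. ITC 30}, 2018.
\bibitem{sun20} J. Sun, Z. Jiang, B. Krishnamachari, S. Zhou, and Z. Niu, ``Closed-form Whittle's index-enabled random access for timely status update,'' \emph{IEEE Trans. Commun.}, vol. 68, no. 3, pp. 1538--1551, 2020.
\bibitem{sun19} J. Sun, Z. Jiang, S. Zhou, and Z. Niu, ``Optimizing information freshness in broadcast network with unreliable links and random arrivals: An approximate index policy,'' arXiv:1903.03723, 2019.
\bibitem{tang} Z. Tang, Z. Sun, N. Yang, and X. Zhou, ``Whittle index based scheduling policy for minimizing the cost of age of information,'' arXiv:2109.05869, 2021.
\bibitem{weber} R. R. Weber, ``The interchangeability of $\cdot/M/1$ queues in series,'' \emph{J. Appl. Probab.}, vol. 16, pp. 690--695, 1979.
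\bibitem{nino20} J. Ni\~no-Mora, ``A fast-pivoting algorithm for Whittle's restless bandit index,'' \emph{Mathematics}, vol. 8, 2226, 2020.
\bibitem{gast} N. Gast, B. Gaujal, and K. Khun, ``Testing indexability and computing Whittle and Gittins index in subcubic time,'' \emph{Math. Methods Oper. Res.}, vol. 97, 2023.
\end{thebibliography}

\end{document}
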